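# Strategyproof Facility Location Mechanisms on Graphs That Are Almost Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filimonov and Meir proved that onto, strategyproof (SP) mechanisms on discrete trees are trajectory contained and Pareto efficient, both up to a slack of one edge. We determine how much slack deterministic mechanisms need on finite unweighted graphs whose distances are within a fixed additive error $\delta\ge1$ of a tree. For $n$ agents, the worst-case slack is $\Theta(\log n)$ for trajectory containment and $\Theta(n)$ for Pareto efficiency. The lower bounds use anonymous mechanisms on graphs, depending on $n$, that are within error 1 of a path and have no induced cycle longer than four. On chordal graphs, in contrast, both slacks are bounded by absolute constants.

## 1 Introduction

A facility location mechanism collects the locations of $n$ agents in a graph and selects one vertex for a public facility. Each agent wants the facility to be close to her. The mechanism is strategyproof (SP) if no agent can bring it closer by lying.

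The onto, SP mechanisms on the real line are the generalized median voter schemes [1, 2], and Schummer and Vohra [3] extended this description to continuous trees. Discrete domains admit more mechanisms. Still, Dokow et al. [4] for lines, and Filimonov and Meir [5] for trees, showed that the extra freedom is local. By [5], every onto, SP mechanism on a discrete tree has two properties:

- When one agent moves, the facility follows part of her path, except possibly on its first and last edge.
- The facility is at most one edge away from the subtree spanned by the agents.

Both statements tolerate a bounded error, and neither depends on $n$. This suggests that they might survive a bounded error in the metric too, with a larger constant in place of "one".

We show that they do not. An additive error of 1 lets a mechanism pay an agent one unit of distance, by choosing among vertices that occupy the same position on the approximating tree. Many agents can be paid at once, and the effects accumulate. They do so at different rates for the two properties, and we determine both rates.

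### 1.1 Structure and Contribution

Section 3 defines $\delta$-trees, the finite unweighted graphs within additive error $\delta$ of a tree, and the slack of each property. The table gives the worst-case slack of deterministic, onto, SP mechanisms.

| Graphs | Trajectory containment | Pareto efficiency |
|---|---|---|
| Trees [5] | at most 1 | at most 1 |
| Chordal graphs | at most 92 | at most 44 |
| $\delta$-trees, fixed $\delta\ge1$ | $\Theta(\log n)$ | $\Theta(n)$ |

Section 4 proves the upper bounds.

Section 5 contains our main result, the matching examples. In the first, one agent crosses one edge and the facility jumps a distance of $2\lfloor\log_4n\rfloor$. In the second, the agents are pairwise adjacent and the facility is at distance $n-1$ from each of them, which is the maximum possible in any graph. Both mechanisms are anonymous.

Both graphs have error 1 and no induced cycle longer than four. Neither number can be lowered, since error 0 gives a tree and excluding induced four-cycles gives a chordal graph. The graphs depend on $n$, and their degrees grow with it.

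## 2 Related Work

The closest work is [5], which characterizes the onto, SP mechanisms on discrete trees. Our upper bounds extend its necessary conditions to larger classes of graphs. They are not characterizations.

Long cycles force a dictator or a near-dictator [3, 4]. Our examples show that short cycles can have the opposite effect and admit mechanisms that no tree allows. Nehama et al. [6] construct anonymous, Pareto optimal, false-name-proof mechanisms on a family that includes block graphs and the $2\times k$ grid. They ask whether a good mechanism exists, whereas we bound the behavior of all onto, SP mechanisms. Massó and Moreno de Barreda [7] describe SP mechanisms on the line that jump across gaps in their range. Those mechanisms are not onto.

We use several known ideas. Option sets are due to Barberà and Peleg [8], and Lemma 3.1 is the partial group strategyproofness of Lu et al. [9]. Our quota rules are generalized medians [1]. Nissim et al. [10] turn approximate incentives into exact ones by adding a small punishment. Our construction has the same purpose, but it is deterministic and uses only the metric. Our tags have the domination property studied by Erdős for tournaments [11].

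## 3 Preliminaries

Let $G=(V,E)$ be a finite, connected, unweighted graph with shortest-path distance $d$, and let $N=\{1,\dots,n\}$ with $n\ge2$. A mechanism is a function $f:V^n\to V$. We write $(a_{-i},u)$ for the profile $a$ with the report of agent $i$ replaced by $u$.

**Definition 3.1 (Strategyproof, Onto, Anonymous).** A mechanism $f$ is **strategyproof** if $d(a_i,f(a))\le d(a_i,f(a_{-i},u))$ for all $a,i,u$. It is **onto** if its range is $V$. It is **anonymous** if it depends only on the multiset of reports.

In a tree, $[x,y]$ is the path from $x$ to $y$. For integers, it is the set of integers between $x$ and $y$ inclusive, in either order. A *branch at $z$* is a component of the tree with $z$ removed.

**Definition 3.2 ($\delta$-Tree).** For an integer $\delta\ge0$, a **$\delta$-tree** is a graph $G$ together with an unweighted tree $T$, with distance $D$, and a surjection $\pi:V\to V(T)$ such that
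$$|d(u,v)-D(\pi u,\pi v)|\le\delta\qquad\text{for all }u,v\in V.$$

The 0-trees are the trees. A graph is *chordal* if it has no induced cycle longer than three. Every chordal graph is a 2-tree in the sense of this definition, with $\pi$ a bijection [12, 13].

We omit $\pi$ when applying notions from $T$ to vertices of $G$. Thus $D(u,v)$ means $D(\pi u,\pi v)$, and $u$ lies in a branch if $\pi u$ does. We will often use that
$$d(u,v)\le d(u,w)\quad\Longrightarrow\quad D(u,v)\le D(u,w)+2\delta. \tag{1}$$

**Definition 3.3 ($m$-Almost Trajectory Contained).** A mechanism on a $\delta$-tree is **$m$-ATC** if the following holds for all $a$ and $a'=(a_{-i},a'_i)$. Every edge of $[f(a),f(a')]$, other than the first $m$ and the last $m$, belongs to $[a_i,a'_i]$ and has the same direction in both paths.

**Definition 3.4 ($m$-Tree Pareto).** A mechanism on a $\delta$-tree is **$m$-TPAR** if $f(a)$ is always within $D$-distance $m$ of the subtree spanned by $a_1,\dots,a_n$.

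We call $m$ the *slack*. By Theorem 5.1 and Lemma 5.3 of [5], every onto, SP mechanism on a tree is 1-ATC and 1-TPAR.

**Definition 3.5 (Option Set).** For a profile $a$ and $S\subseteq N$, the **option set** $R_a(S)$ is the set of outcomes of profiles that agree with $a$ on $S$.

**Lemma 3.1.** Let $f$ be SP. If all agents of $A$ report $u$ in $a$, and $a'$ differs from $a$ only on $A$, then $d(u,f(a))\le d(u,f(a'))$.

*Proof.* Starting from $a'$, move the agents of $A$ to $u$ one at a time. By SP, no move increases the distance from $u$ to the outcome. ∎

In particular, moving agents to the outcome does not change it. Also, if $S$ reports as in $a$ and all other agents report $u$, then the outcome is a vertex of $R_a(S)$ nearest to $u$.

## 4 Upper Bounds for SP Mechanisms on $\delta$-Trees

**Theorem 4.1.** Let $f$ be an onto, SP mechanism on a $\delta$-tree $G$.

1. $f$ is $(10\delta+8)(\lceil\log_2n\rceil+1)$-ATC and $(6\delta+4)n$-TPAR.
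2. If $G$ is chordal, then $f$ is $(38\delta+16)$-ATC and $(18\delta+8)$-TPAR.

Taking $\delta=2$ in part 2 gives the constants in the table.

Fix a vertex $z$ of $T$ and write $r_a(S)=D(z,R_a(S))$. Since $f$ and $\pi$ are onto, $r_a(\emptyset)=0$. We track how $r_a$ grows as more reports are fixed. Under suitable conditions, fixing a co-located group adds only $O(\delta)$. On chordal graphs the group need not be co-located. In general, at least one of two disjoint groups adds only $O(\delta)$, and this yields the logarithm.

### 4.1 Option Sets

**Probing a branch.** We first find a location whose nearest options all lie away from $z$.

**Lemma 4.2.** Let $O\subseteq V(T)$ meet a branch $B$ at $z$, and let $c$ be an integer with $1\le c<D(z,O)$. There are $q_0,q\in B$ with $q_0\in[z,q]$, $D(q_0,q)=c$, and
$$D(q,O)=D(q_0,O)-c\ \ge\ D(z,O)+D(z,q)-2c-2. \tag{2}$$

*Proof.* Put $r=D(z,O)$, and let $z=z_0,z_1,\dots,z_l$ be the path to a vertex of $O\cap B$. Take the least $k\ge1$ with $D(z_k,O)<r+k$. It exists because $z_l\in O$. Let $q_0=z_k$, and let $y\in O$ be nearest to $q_0$.

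Since $D(z_{k-1},O)\ge r+k-1$, the path $[q_0,y]$ avoids $z_{k-1}$ and has length at least $r+k-2\ge c$. Take $q$ on this path at distance $c$ from $q_0$. Then $y$ is also nearest to $q$, and $D(z,q)=k+c$. This gives (2). ∎

Let $\kappa(v)$ be the distance from $q_0$ to the vertex of $[q_0,q]$ closest to $v$. Then
$$2\kappa(v)=c+D(q_0,v)-D(q,v). \tag{3}$$
Every vertex outside $B$ has $\kappa=0$.

Suppose now that $O=\pi R_a(S)$, and choose $\hat q\in\pi^{-1}(q)$. The *probe outcome* $y_0$ is the outcome when $S$ reports as in $a$ and all others report $\hat q$. By Lemma 3.1 and (1), $D(q,y_0)\le D(q,O)+2\delta$. By (2), $D(q_0,y_0)\ge D(q,O)+c$. Hence
$$\kappa(y_0)\ge c-\delta. \tag{4}$$

**Chordal graphs.** In a chordal graph, agents on one side of a wide separation never rank two vertices on the other side in opposite ways.

**Lemma 4.3.** Let $X,Y$ be connected vertex sets in a chordal graph, with $d(X,Y)\ge3$. There are no $u,u'\in X$ and $w,w'\in Y$ with $d(u,w)<d(u,w')$ and $d(u',w')<d(u',w)$.

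*Proof.* Suppose there are. Take shortest paths $P$ from $u$ to $w$ and $P'$ from $u'$ to $w'$. For $p\in P$ and $p'\in P'$,
$$d(u,p)+d(p,w)<d(u,w')\le d(u,p)+d(p,p')+d(p',w').$$
Together with the symmetric inequality, this gives $|d(p,w)-d(p',w')|<d(p,p')$. So the paths are disjoint, and every edge between them joins vertices at equal distance from the ends $w,w'$. Two consecutive such edges would close an induced cycle of length at least four. Hence at most one edge joins $P$ to $P'$.

The neighborhoods of $X$ and of $Y$ are disjoint, and each contains an inclusion-minimal set separating $X$ from $Y$. As $X$ and $Y$ are connected, these two sets are minimal $u$–$w$ separators. Minimal separators in chordal graphs are cliques [14]. Each of the two cliques meets both paths, so two edges join $P$ to $P'$, a contradiction. ∎

**Fixing a group.**

**Lemma 4.4.** Let $S,A\subseteq N$ be disjoint. Suppose a branch $B$ at $z$ meets $R_a(S\cup A)$ and contains no $a_j$ with $j\in A$.

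1. If all agents of $A$ report the same vertex, then $r_a(S\cup A)\le r_a(S)+6\delta+4$.
2. If $G$ is chordal, then $r_a(S\cup A)\le r_a(S)+18\delta+8$.

*Proof.* Put $c=\delta+1$ in case 1 and $c=7\delta+3$ in case 2. We must show that $r_a(S\cup A)\le r_a(S)+2c+4\delta+2$, so we may assume $A\neq\emptyset$ and $r_a(S\cup A)>c$. Apply Lemma 4.2 to $O=\pi R_a(S\cup A)$, and let $y_0$ be the probe outcome.

For $j\in A$ we have $\kappa(a_j)=0<\kappa(y_0)$, so $q_0\in[a_j,y_0]$. By (1) and the triangle inequality, every $y\in V$ satisfies
$$d(a_j,y)\ge d(a_j,y_0)\quad\Longrightarrow\quad D(q_0,y)\ge D(q_0,y_0)-2\delta. \tag{5}$$

Let $y^*$ be the outcome after the agents of $A$ also move to $\hat q$. It suffices to find $j\in A$ with $d(a_j,y^*)\ge d(a_j,y_0)$. Indeed, (5) and (2) then give
$$D(q,y^*)\ge D(q_0,O)-2\delta-c\ge r_a(S\cup A)+D(z,q)-2c-2\delta-2.$$
On the other hand, $y^*$ is nearest to $\hat q$ in $R_a(S)$, so $D(q,y^*)\le D(z,q)+r_a(S)+2\delta$. The two inequalities give the bound.

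In case 1, any $j\in A$ works, by Lemma 3.1.

In case 2, let $W=\{v\in V:\kappa(v)\ge c-3\delta\}$. Let $Y$ be the union of all shortest paths of $G$ with both ends in $W$. Define $X$ in the same way from $\{v\in V:\kappa(v)=0\}$. Both sets are connected.

A vertex $v$ on a shortest path from $u$ to $u'$ satisfies $D(u,v)+D(v,u')\le D(u,u')+3\delta$, so it is within $3\delta/2$ of $[u,u']$ in $T$. Therefore $\kappa\le3\delta/2$ on $X$ and $\kappa\ge c-9\delta/2$ on $Y$. It follows that $d(X,Y)\ge c-7\delta=3$. By Lemma 4.3, the sets
$$U_j=\{w\in W:d(a_j,w)\ge d(a_j,y_0)\},\qquad j\in A,$$
are nested. Number the agents of $A$ so that $U_1\subseteq\dots\subseteq U_k$. Move them to $\hat q$ in this order, and call the successive outcomes $y_1,\dots,y_k=y^*$.

By (4), $y_0\in U_1$. Suppose $y_{j-1}\in U_j$. By SP,
$$d(a_j,y_j)\ge d(a_j,y_{j-1})\ge d(a_j,y_0).$$
By Lemma 3.1 and (1), $D(q,y_j)\le D(q,y_0)+2\delta$. Now (3), (4) and (5) give $\kappa(y_j)\ge\kappa(y_0)-2\delta\ge c-3\delta$. So $y_j\in U_j$, and by nestedness the induction continues. Thus $y^*\in U_k$, as required. ∎

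**Halving.** If fixing a group moves the option set far from $z$, then that group can dictate the branch of the outcome. Two disjoint groups cannot both have this power.

**Lemma 4.5.** Let $S,A,A'\subseteq N$ be disjoint, and suppose two distinct branches $B,B'$ at $z$ meet $R_a(S\cup A\cup A')$. Then
$$\min\{r_a(S\cup A),\,r_a(S\cup A')\}\le r_a(S)+10\delta+8.$$

*Proof.* Suppose not. Apply Lemma 4.2 to $O=\pi R_a(S\cup A)$ and $B$, with $c=\delta+1$. By (4), the probe outcome $y_0$ lies in $B$.

Let $b$ be the profile $a$ with all agents of $A$ moved to $y_0$. When $S\cup A$ reports as in $b$ and the others report $\hat q$, the outcome is still $y_0$. So $y_0$ is nearest to $\hat q$ in $R_b(S\cup A)$. By (1) and (2),
$$r_b(S\cup A)\ge D(q,y_0)-2\delta-D(z,q)\ge r_a(S\cup A)-4\delta-4>r_b(S)+6\delta+4,$$
where we used $r_b(S)=r_a(S)$. In particular $z\notin\pi R_b(S\cup A)$. By Lemma 4.4(1), no branch other than $B$ meets $R_b(S\cup A)$.

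Thus, with $S$ reporting as in $a$, the group $A$ has reports that force the outcome into $B$. By symmetry, $A'$ has reports that force it into $B'$. Using both at once is a contradiction. ∎

### 4.2 Proof of Theorem 4.1

**TPAR.** Suppose $f(a)$ is outside the subtree spanned by the agents. Let $z$ be the closest vertex of that subtree, and let $B$ be the branch at $z$ containing $f(a)$. Then $B$ contains no agent and meets every $R_a(S)$. Applying Lemma 4.4(1) to one agent at a time gives $D(z,f(a))=r_a(N)\le(6\delta+4)n$. If $G$ is chordal, one application of Lemma 4.4(2) gives $18\delta+8$.

**ATC.** Let $a'=(a_{-i},a'_i)$, $x=\pi f(a)$ and $x'=\pi f(a')$. We claim that $r_a(N\setminus\{i\})\le\rho$ for every $z\in[x,x']$, where
$$\rho=(10\delta+8)\lceil\log_2n\rceil+6\delta+4$$
in general, and $\rho=36\delta+16$ if $G$ is chordal.

This is trivial for $z\in\{x,x'\}$. Otherwise $x$ and $x'$ lie in distinct branches $B,B'$ at $z$, and both branches meet $R_a(S)$ whenever $i\notin S$.

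In general, start with $S=\emptyset$. Split the agents outside $S\cup\{i\}$ into two nearly equal halves, and add to $S$ the half provided by Lemma 4.5. After at most $\lceil\log_2n\rceil$ rounds, at most one agent other than $i$ remains. She lies outside $B$ or outside $B'$, so Lemma 4.4(1) applies to her.

If $G$ is chordal, apply Lemma 4.4(2) first to the agents of $N\setminus\{i\}$ outside $B$. Then apply it to those inside $B$, who are all outside $B'$. This proves the claim.

Now let $z$ be the vertex of $[x,x']$ closest to $a_i$. By SP and (1),
$$D(a_i,z)+D(z,x)=D(a_i,x)\le D(a_i,z)+\rho+2\delta.$$
So $D(z,x)\le m:=\rho+2\delta$. Likewise $D(z',x')\le m$ for the vertex $z'$ of $[x,x']$ closest to $a'_i$. If $[x,x']$ has more than $2m$ edges, then $z$ strictly precedes $z'$, and $[z,z']$ is a subpath of $[a_i,a'_i]$ with the same direction. Hence $f$ is $m$-ATC, and $m$ is at most the stated bound. ∎

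## 5 SP Mechanisms with Large Slack

Call a graph a **thick line** if it has no induced cycle longer than four, and there is a map $\pi$ onto an interval of integers such that
$$|\pi u-\pi v|\le d(u,v)\le|\pi u-\pi v|+1\qquad\text{for all }u,v\in V.$$
We call $\pi u$ the *level* of $u$. A thick line is a 1-tree whose tree is a path.

**Theorem 5.1.**

1. For every $n\ge4$, with $L=\lfloor\log_4n\rfloor$, some thick line has an anonymous, onto, SP mechanism that is not $(L-1)$-ATC. Specifically, a move of one agent along one edge takes the facility from level $-L$ to level $L$.
2. For every $n\ge2$, some thick line has an anonymous, onto, SP mechanism that is not $(n-2)$-TPAR. Specifically, in one profile the agents are pairwise adjacent at level 0, and the facility is at level $n-1$, at distance $n-1$ from each of them.

We first define rules on a line that accept one extra message, $\star$. An agent at 0 who sends $\star$ loses at most one unit. We then lift any such rule to a mechanism on a thick line that refunds this unit. Finally, we choose two rules in which the stars push the facility far from 0.

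### 5.1 Lifting Rules from the Line

Let $I$ be a finite interval of integers containing 0. A *message* is an element of $I\cup\{\star\}$. A *rule* $g$ maps multisets of $n$ messages to $I$. We write $M+\mu$ and $M-\mu$ for adding and removing one copy of a message.

**Definition 5.1 (Liftable).** A rule $g$ is **liftable** if the following hold for every multiset $M$ of $n-1$ messages, every $t\in I$ and every message $\mu$, where $x=g(M+t)$ and $y=g(M+\mu)$.

- **(L1)** $g(t,\dots,t)=t$.
- **(L2)** $|x-t|\le|y-t|$, with strict inequality if $t\ne0$ and $x\ne y$.
- **(L3)** If $t\ne0$ and $ty\ge0$, then $x\in[t,y]$.
- **(L4)** $|g(M+\star)|\le|g(M+0)|+1$.

Fix a liftable rule $g$.

**The graph.** An agent will send $\star$ by reporting a special vertex called a gate. Her refund is that the outcome is joined to her gate by a direct path, called a lane. The difficulty is that every vertex we add is itself a possible agent location, and must also be a possible outcome. Blocking and tags, defined next, handle the incentives at these vertices.

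There are $n$ *gates* $e_1,\dots,e_n$. Each gate has its own set of $n^2+1$ labels, called its *lanes*.

A *tag* is a pair $(k,J)$ with $k\in\{1,\dots,n^2+1\}$, $J\subseteq\{1,\dots,n^2+1\}$ and $|J|\le n$. The tag $(k,J)$ *beats* $(k',J')$ if $k'\in J$ and $k\notin J'$. No two tags beat each other. Any $n$ or fewer tags are beaten by a common tag: let $J$ consist of their first coordinates, and choose $k$ outside the union of their second coordinates.

The vertices are:

- a *spine vertex* $o_t$ at each level $t\in I$;
- the gates, at level 0;
- a *lane vertex* $(t,\lambda)$ at each level $t\ne0$ for each lane $\lambda$, which *serves* $\lambda$;
- a *hub* $(t,\Lambda,Z,\tau)$ at each level $t\ne0$, for each tag $\tau$ and each pair of disjoint sets of lanes $\Lambda,Z$ with $|Z|\le n$. It *serves* the lanes in $\Lambda$ and *blocks* those in $Z$.

Write $u\prec v$ if $\pi u\in[0,\pi v]$, $\pi u\ne\pi v$, and one of the following holds:

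- $u$ is a spine vertex;
- $u$ is a gate and $v$ serves one of its lanes;
- $u$ is a lane vertex and $v$ serves its lane.

This relation is transitive, and hubs are maximal in it. We write $u\preceq v$ if $u\prec v$ or $u=v$. Two distinct vertices are adjacent if they have the same level, or if they are comparable and have consecutive levels.

Call $u,v$ *aligned* if $u\preceq v$, or $v\preceq u$, or $\pi u\cdot\pi v<0$.

**Lemma 5.2.** $d(u,v)=|\pi u-\pi v|$ if $u,v$ are aligned, and $d(u,v)=|\pi u-\pi v|+1$ otherwise. The graph is a thick line.

*Proof.* An edge changes the level by at most one, so $d(u,v)\ge|\pi u-\pi v|$. If $u\prec v$, walking along the spine or along a lane attains this bound. If the levels have opposite signs, a path through $o_0$ attains it.

Suppose $u,v$ are not aligned, say with $\pi u\in[0,\pi v]$. A path of length $|\pi u-\pi v|$ would be a $\prec$-chain, so there is none. One more edge suffices: either the levels are equal, or $u$ is adjacent to $o_{\pi u}\prec v$.

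Each level is a clique. An induced cycle of length at least four therefore has at most two vertices in each level, and they are consecutive on the cycle. Removing them leaves the rest of the cycle connected, so the cycle cannot meet three levels. Its length is thus at most four. ∎

**The mechanism.** A gate is *occupied* if some agent reports it. A lane is *occupied* if some agent reports one of its lane vertices.

For a list of reports $a$, let $M(a)$ be the multiset of their levels, with one change: if $s\ge1$ distinct gates are occupied, replace $s-1$ of the zeros by $\star$. The facility will be at level $x(a)=g(M(a))$.

For each $i$ we have $M(a)=M(a_{-i})+\mu$, and we call $\mu$ the *message of $i$*. It equals $\star$ exactly when $a_i$ is a gate and the other agents occupy some gate but not $a_i$. Otherwise it equals $\pi a_i$.

The next two definitions concern profiles with $x(a)\ne0$.

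**Definition 5.2 (Calm, Safe, Open).** A multiset $M$ of $n$ messages is **calm** if $g(M-\nu+\star)\in[0,g(M)]$ for all $\nu\in M$. A gate is **safe** at $a$ if it is occupied, or no gate is occupied, or $M(a)$ is calm. A lane is **open** at $a$ if its gate is safe and no reported hub blocks it.

Informally, a gate is safe if refunding it cannot reward an agent who is really there but reported something else.

**Definition 5.3 (Admissible).** A hub at level $x(a)$ is **admissible** at $a$ if:

- **(A1)** every lane it serves is open;
- **(A2)** it serves every occupied open lane, and blocks every other occupied lane;
- **(A3)** it serves some lane of every occupied gate;
- **(A4)** its tag beats the tag of every reported hub other than itself.

An admissible hub always exists. Let it serve all open lanes, block the remaining occupied lanes, and carry a tag that beats all reported tags. Condition (A3) holds because an occupied gate is safe and the reported hubs block at most $n^2$ lanes. By (A4), at most one *reported* hub is admissible.

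Define $f(a)$ by the first applicable step, breaking ties by a fixed order on $V$.

1. If some $w$ at level $x(a)$ satisfies $w\preceq a_i$ for all $i$, return such a $w$.
2. If $x(a)=0$, return $o_0$.
3. Return the reported admissible hub if there is one, and otherwise any admissible hub.

The mechanism is anonymous. By (L1) and Step 1, $f(v,\dots,v)=v$, so it is onto.

**Lemma 5.3.** If $x(a)\ne0$, every lane served by $f(a)$ is open at $a$.

*Proof.* In Step 3 this is (A1). If the outcome of Step 1 serves $\lambda$, then every report serves $\lambda$. So no gate is occupied, and no reported hub blocks $\lambda$. ∎

**Moving an agent.** The next two lemmas compare a misreport with the truthful report.

**Lemma 5.4.** Let $a=(a'_{-i},u)$ with $x(a)=x(a')=x\ne0$, and suppose $t=\pi u\in[0,x]\setminus\{0\}$. Every gate that is safe at $a'$ is safe at $a$.

*Proof.* Write $M(a)=M+t$ and $M(a')=M+\mu$. Let $e$ be safe at $a'$. We may assume that at $a$ the gate $e$ is unoccupied and some other gate is occupied. Since $u$ is not a gate, that other gate is occupied by an agent other than $i$. Hence either $M(a')$ is calm, or $a'_i=e$ and $\mu=\star$.

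We show that $M+t$ is calm. In both cases $g(M+\star)\in[0,x]$, which covers replacing $t$. Now take $\nu\in M$ and put $M'=M-\nu+\star$. In the first case $g(M'+\mu)\in[0,x]$. In the second case $g(M'+\nu)=g(M+\star)=x$. Either way, (L3) gives $g(M'+t)\in[0,x]$. ∎

**Lemma 5.5.** If a hub $v$ is admissible at $a'$, then it is admissible at $a=(a'_{-i},v)$.

*Proof.* By (L2), $x(a)=x(a')$. A lane served by $v$ is open at $a'$. Its gate remains safe by Lemma 5.4, and $v$ does not block it. So (A1) holds.

A lane occupied at $a$ is occupied at $a'$, so $v$ either serves it or blocks it. In the first case it is open at $a$. In the second case it is not, since $v$ is now reported. So (A2) holds.

Conditions (A3) and (A4) persist because the only new report is $v$. ∎

**Strategyproofness.**

**Lemma 5.6.** For every liftable rule $g$, the mechanism $f$ is SP.

*Proof.* Let $u=a_i$ and $a'=(a_{-i},a'_i)$. Let $w=f(a)$ and $w'=f(a')$, with levels $x$ and $x'$. Put $M=M(a_{-i})$. Assume for a contradiction that $d(u,w')<d(u,w)$.

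*Case 1: $u$ is a gate.*

Suppose first that $w'=u$. Then $w'$ was chosen in Step 1, so $u\preceq a_j$ for all $j\ne i$. No other gate is occupied at $a$, so the message of $i$ is 0, and $x=0$ by (L2). Step 1 then applies at $a$ and returns $u$, a contradiction.

Hence $d(u,w)\ge2$, and so $x\ne0$. Since $u$ has level 0, Step 1 does not apply at $a$. By (A3), $u\prec w$. Therefore
$$|x'|\le d(u,w')<d(u,w)=|x|.$$
By (L2), $|g(M+0)|\le|x'|$, so the message of $i$ at $a$ must be $\star$. By (L4), $|x'|=|x|-1\ge1$, and thus $d(u,w')=|x'|$. It follows that $w'$ serves a lane of $u$. By Lemma 5.3, $u$ is safe at $a'$.

Since the message of $i$ at $a$ is $\star$, the other agents occupy some gate but not $u$. Also $a'_i\ne u$. So $M(a')$ must be calm. This gives $x=g(M+\star)\in[0,x']$, contradicting $|x'|<|x|$.

*Case 2: $u$ is not a gate.*

The message of $i$ at $a$ is $t=\pi u$. By (L2) and Lemma 5.2, we must have $|x-t|=|x'-t|$, with $u$ aligned with $w'$ but not with $w$.

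In particular, Step 1 does not apply at $a$. The vertex $o_0$ is aligned with every vertex that is not a gate, so Step 2 does not apply either. Thus $w$ is an admissible hub and $x\ne0$. For the same reason $u\ne o_0$, so $t\ne0$. By (L2), $x'=x$. As $u$ and $w$ are not aligned, $t$ and $x$ have the same sign. Hence $u$ and $w'$ are comparable.

- Suppose $w'\preceq u$. If $w'$ was chosen in Step 1, then Step 1 also applies at $a$, a contradiction. Otherwise $w'$ is a hub that is admissible at $a'$, and $u=w'$ because hubs are maximal. By Lemma 5.5, $u$ is a reported admissible hub at $a$. So $w=u$, a contradiction.
- Suppose $u\prec w'$. If $u$ were a spine vertex, we would also have $u\prec w$. So $u=(t,\lambda)$ for a lane $\lambda$ served by $w'$. By Lemma 5.3, $\lambda$ is open at $a'$. Its gate is safe at $a$ by Lemma 5.4, and every hub reported at $a$ is reported at $a'$. So $\lambda$ is open and occupied at $a$. By (A2), $w$ serves $\lambda$. Hence $u\prec w$, a contradiction. ∎

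### 5.2 Our Examples

**Definition 5.4 (Quota Rule).** Let $0\le b\le L$ and $\theta_{b+1}>\dots>\theta_L$ be integers. For a multiset $M$ of integers and stars, let $C_x(M)$ be the number of its integers that are smaller than $x$. The **quota rule** with base $b$ returns the largest $x\in[b,L]$ such that $x=b$ or $C_x(M)\le\theta_x$.

**Lemma 5.7.** For a quota rule $h$, a multiset $M$ and an integer $t$,
$$h(M+0)\le h(M+\star)\le h(M+0)+1,$$
and $h(M+t)$ is the point of $[h(M+0),h(M+\star)]$ closest to $t$. In particular, $h(M+t)\in[t,h(M+\mu)]$ for every message $\mu$.

*Proof.* The counts $C_x$ are nondecreasing in $x$ and the quotas decrease. So for $b<x\le L$, the outcome is at least $x$ exactly when $C_x\le\theta_x$. For such $x$, the message 0 is counted, $\star$ is not, and $t$ is counted exactly when $t<x$. Hence $h(M+0)\le h(M+\star)$ and
$$h(M+t)=\max\{h(M+0),\min\{t,h(M+\star)\}\}.$$
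Finally, if $x>b$ and $h(M+\star)\ge x+1$, then $C_x(M+0)\le\theta_{x+1}+1\le\theta_x$, so $h(M+0)\ge x$. ∎

**ATC: proof of Theorem 5.1(1).** A majority vote will choose a side of 0, and a quota rule will choose the distance from 0. Stars abstain from the vote. The quotas decrease geometrically, so that whenever the vote is close, the two sides offer nearly the same distance.

Let $I=[-L,L]$, and put
$$\beta_x=4^{L+1-x}-2\quad(1\le x\le L),\qquad\alpha_x=2\beta_x+2\quad(2\le x\le L).$$
Then $2\alpha_x+2=\beta_{x-1}$, and all these quotas lie between 2 and $n-2$. Let $h^+$ be the quota rule with base 1 and quotas $\alpha_x$. Let $h^-$ be the quota rule with base 0 and quotas $\beta_x$, applied after negating all integer messages.

Positive integers vote *right*, and the other integers vote *left*. Right wins ties. Set
$$g(M)=\begin{cases}h^+(M)&\text{if right wins,}\\-h^-(M)&\text{if left wins.}\end{cases}$$
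Since all quotas are nonnegative and smaller than $n$, (L1) holds.

We claim that if right wins at $M+\mu$ with outcome $q$, and left wins at $M+\mu'$ with outcome $-p$, then
$$p\le q\le p+1. \tag{6}$$
Let $M$ contain $k$ right votes. Since one message changes the winner, $M$ contains $k$ or $k+1$ left votes. Every count used by $h^+(M+\mu)$ includes all left votes, and every count used by $h^-(M+\mu')$ includes all right votes. So all these counts lie in $[k,2k+2]$.

If $p\ge2$, then $k\le\beta_p$, so $2k+2\le\alpha_p$ and $q\ge p$. If $q\ge2$, then $k\le\alpha_q$, so $2k+2\le\beta_{q-1}$ and $p\ge q-1$. The remaining cases of (6) follow from $p\ge0$ and $q\ge1$.

Now let $x=g(M+t)$ and $y=g(M+\mu)$. If the same side wins in both, then $x\in[t,y]$ by Lemma 5.7, which gives (L2) and (L3). Otherwise, the winner at $M+t$ is the side for which $t$ votes, and there are two cases.

- If $t\ge1$, then $x=q$ and $y=-p$ with $1\le q\le p+1$. So $|x-t|<t+p=|y-t|$. Also, $ty\ge0$ only if $p=0$, and then $x=1\in[t,y]$.
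- If $t\le0$, then $x=-p$ and $y=q$ with $0\le p\le q$ and $q\ge1$. So $|x-t|=\big|p-|t|\big|\le q+|t|=|y-t|$. If $t\ne0$, the inequality is strict and $ty<0$.

For (L4), use Lemma 5.7 if the same side wins at $M+0$ and $M+\star$. Otherwise left wins at $M+0$ and right wins at $M+\star$, and (6) applies. Thus $g$ is liftable, and Lemma 5.6 gives an anonymous, onto, SP mechanism $f$.

Let $a=(e_1,\dots,e_n)$. The only integer in $M(a)$ is a single 0. Left wins and every quota is met, so $f(a)$ is at level $-L$. Now move agent $n$ to an adjacent vertex $(1,\lambda)$, where $\lambda$ is a lane of $e_n$. The integer messages become 0 and 1. Right wins and every quota is met, so the facility is at level $L$.

The edge from $-1$ to $0$ is not among the first $L-1$ or the last $L-1$ edges of the facility's path. It is also not on the agent's path $[0,1]$. Hence $f$ is not $(L-1)$-ATC. ∎

**TPAR: proof of Theorem 5.1(2).** Let $I=[0,n]$, and let $g$ be the quota rule with base 0 and quotas $\theta_x=n-x$ for $1\le x\le n$. Condition (L1) is immediate, and Lemma 5.7 gives (L2)–(L4). Let $f$ be the lifted mechanism.

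At $a=(e_1,\dots,e_n)$ the only integer message is a single 0, so $x(a)=n-1$. The gates are pairwise adjacent. By (A3) and Lemma 5.2, each is at distance exactly $n-1$ from $f(a)$. ∎

The value $n-1$ cannot be increased.

**Lemma 5.8.** Let $f$ be onto and SP on any graph. If the reports in $a$ are pairwise at distance at most one, then $d(a_i,f(a))\le n-1$ for every $i$.

*Proof.* Renumber the agents so that $i=n$, and let $b^k=(a_1,\dots,a_k,a_k,\dots,a_k)$. Since $f$ is onto, Lemma 3.1 gives $f(b^1)=a_1$. For $k\ge2$, applying it to agents $k,\dots,n$ gives
$$d(a_k,f(b^k))\le d(a_k,f(b^{k-1}))\le1+d(a_{k-1},f(b^{k-1})).$$
The claim follows by induction, as $b^n=a$. ∎

## 6 Conclusion and Open Questions

Almost trajectory containment and almost Pareto efficiency extend from trees to chordal graphs with constant slack. Once induced four-cycles are allowed, an additive error of 1 in the metric can force slack of order $\log n$ and $n$, respectively. No fixed additive error forces a higher order.

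Our graphs have degrees that grow quickly with $n$. We do not know whether the slack can be bounded in terms of $\delta$ and the maximum degree alone.

Our bounds are tight in $n$ for each fixed $\delta\ge1$. It remains open whether the joint dependence, $\delta\log n$ and $\delta n$, is also tight.

Finally, we did not optimize the constants for chordal graphs. Finding their exact values could be a step toward a full characterization on that class.

## References

[1] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4):437–455, 1980.

[2] K. C. Border and J. S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50(1):153–170, 1983.

[3] J. Schummer and R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory*, 104(2):405–428, 2002.

[4] E. Dokow, M. Feldman, R. Meir, and I. Nehama. Mechanism design on discrete lines and cycles. In *ACM EC*, pages 423–440, 2012.

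[5] A. Filimonov and R. Meir. Strategyproof facility location mechanisms on discrete trees. arXiv:2102.02610, 2021.

[6] I. Nehama, T. Todo, and M. Yokoo. Manipulation-resistant facility location mechanisms for ZV-line graphs. arXiv:1804.03759, 2018.

[7] J. Massó and I. Moreno de Barreda. On strategy-proofness and symmetric single-peakedness. *Games and Economic Behavior*, 72(2):467–484, 2011.

[8] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7(1):31–38, 1990.

[9] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *ACM EC*, 2010.

[10] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[11] P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 47:220–223, 1963.

[12] A. Brandstädt, V. Chepoi, and F. Dragan. Distance approximating trees for chordal and dually chordal graphs. *Journal of Algorithms*, 30(1):166–184, 1999.

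[13] V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European Journal of Combinatorics*, 21(6):761–766, 2000.

[14] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.
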